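# Global convergence of a kind of QP-free feasible method: counterexamples and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Zhao proposed a QP-free feasible method for inequality constrained optimization. Their main theorem asserts that all its limit points are KKT points, provided that the feasible level set is compact and the positive definite Hessian estimates are bounded. We show that this theorem is false, even for a strongly convex quadratic program with one linear constraint. Under the same assumptions we give short, self-contained proofs of two replacements. For the original method, either all limit points are KKT points, or the step sizes are summable and the iterates converge to a non-KKT boundary point. After a safeguard is added, all limit points are Fritz John points. They are KKT points whenever the Mangasarian–Fromovitz condition holds there, and in particular when the constraints are convex.

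## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $G=(g_1,\dots,g_m)^T:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We study the problem

$$
\min f(x)\quad\text{s.t.}\quad x\in D=\{x\mid G(x)\le0\}. \tag{NLP}
$$

Write $E=\{x\mid G(x)<0\}$, $I(x)=\{i\mid g_i(x)=0\}$ and $L(x,\lambda)=f(x)+\lambda^TG(x)$. The matrix $\nabla G(x)$ has columns $\nabla g_i(x)$.

A point $x\in D$ is a *Fritz John point* if, for some nonzero $(y_0,\dots,y_m)\ge0$,

$$
y_0\nabla f(x)+\sum_{i=1}^m y_i\nabla g_i(x)=0,\qquad y_ig_i(x)=0,\quad i=1,\dots,m. \tag{1}
$$

It is a *KKT point* if one can take $y_0=1$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x$ if some $h$ satisfies $\nabla g_i(x)^Th<0$ for all $i\in I(x)$.

The Fischer–Burmeister function $\phi_0(a,b)=\sqrt{a^2+b^2}-a-b$ vanishes exactly when $a,b\ge0$ and $ab=0$. Hence $x$ is a KKT point with multiplier $\lambda$ if and only if $(x,\lambda)$ is a zero of

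$$
\Phi_0(x,\lambda)=\big(\nabla_xL(x,\lambda),\ \phi_0(-g_1(x),\lambda_1),\dots,\phi_0(-g_m(x),\lambda_m)\big).
$$

We recall the earlier work. Panier, Tits and Herskovits [8] computed feasible descent directions from linear systems in place of quadratic programs. Qi and Qi [11] built such systems from $\phi_0$. Their convergence proof assumes linearly independent active gradients and uniformly positive definite Hessian estimates. Pu, Zhou and Zhang [10] modified that method with the aim of removing both assumptions. With the same aim, Zhang, Li and Zhao [16] smoothed $\phi_0$. Their main result is the following, where (A1) and (A2) are the compactness and boundedness assumptions recalled in Section 3.

> **Claim** [16, Theorem 4.5]. Under (A1) and (A2), every limit point of the iterates of Algorithm 2.1 below is a KKT point of (NLP).

**The Claim is false, so it has no proof at full strength, simple or otherwise.** We establish the following instead.

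- A problem satisfying (A1) and (A2) need not have any KKT point (Example 5.1). Even on a regular convex quadratic program, the algorithm can converge to a non-KKT point (Example 5.2). The second example also refutes the superlinear convergence theorem [16, Theorem 5.6].
- Under (A1) and (A2), the conclusion of the Claim holds for the unchanged algorithm whenever the step sizes have infinite sum (Theorem 4.3).
- Under (A1) and (A2) alone, every limit point of a safeguarded algorithm is a Fritz John point (Theorem 4.4). It is a KKT point if MFCQ holds there (Corollary 4.5).

The last result departs from the Claim in two ways: it changes the algorithm, and it needs a constraint qualification to reach KKT points. The two examples show that some change of each kind is unavoidable.

The ingredients are classical. Jamming of feasible direction methods goes back to Wolfe [14], and related failures of interior methods appear in [6, 13]. The descent estimate in Lemma 3.1 is the one used in [8, 11, 16]. Lemma 4.2 is a simple case of the trapping argument of [1].

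The safeguard is a spacer step [2] along a direction of the Topkis–Veinott and Pironneau–Polak type [12, 9]. Methods of that type solve a subproblem at each iteration and reach Fritz John points; see [7] for a recent account. We replace the subproblem by at most one Frank–Wolfe–Gilbert update [3, 4] per iteration, in the manner of the null steps of [15, 5]. We know of no earlier correction of [16].

Section 2 states the algorithms, and Section 3 shows that they are well defined. The convergence theorems are proved in Section 4 and the counterexamples in Section 5. Section 6 concludes. No lemma from the literature is used in the proofs.

## 2. Algorithm

Let $e=(1,\dots,1)^T\in\mathbb R^m$. Norms are Euclidean, and minima, maxima and powers of vectors are taken componentwise. Given $x^k,\bar\lambda^k,\mu^k$ and $H_k$, put

$$
\epsilon_k=\|\Phi_0(x^k,\bar\lambda^k)\|^\nu,\qquad c_k=\bar c\min\{1,\epsilon_k\},\qquad \zeta_i^k=\sqrt{g_i(x^k)^2+(\mu_i^k)^2+2\epsilon_k^2},
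$$

$$
\xi_i^k=1+\frac{g_i(x^k)}{\zeta_i^k},\qquad \gamma_i^k=1-\frac{\mu_i^k}{\zeta_i^k},\qquad \eta_i^k=-\sqrt{2\gamma_i^k}.
$$

All linear systems have the form

$$
\begin{bmatrix}H_k+c_kI&\nabla G(x^k)\\ \operatorname{diag}(\xi^k)\nabla G(x^k)^T&\operatorname{diag}(\eta^k)\end{bmatrix}
\begin{bmatrix}d\\ \lambda\end{bmatrix}
=\begin{bmatrix}-\nabla f(x^k)\\ \operatorname{diag}(\xi^k)\,r\end{bmatrix}. \tag{2}
$$

The *line search from $x$ along $(u,v)$* returns the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$
f(x+tu+t^2v)\le f(x)+\alpha t\nabla f(x)^Tu,\qquad G(x+tu+t^2v)<0. \tag{3}
$$

**Algorithm 2.1** (the method of [16]).

*Step 0. Initialization.* Fix $\alpha\in(0,\frac12)$, $\beta,\theta,\bar c\in(0,1)$, $\nu>2$, $\tau\in(2,3)$ and $\bar\mu\in(0,\infty)$. Take $x^0\in E$, $0<\mu^0=\bar\lambda^0\le\bar\mu e$, a symmetric positive definite $H_0$, and $k=0$.

*Step 1. Search direction.* If $\nabla f(x^k)=0$, stop. For $j=0,1,2$, let $(d^{kj},\lambda^{kj})$ solve (2) with $r=r^{kj}$, where

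$$
r^{k0}=0,\qquad r^{k1}=(\min\{\lambda^{k0},0\})^3,\qquad r^{k2}=r^{k1}-\|d^{k1}\|^\nu e.
$$

Set

$$
\rho_k=\frac{(\theta-1)\nabla f(x^k)^Td^{k1}}{1+|e^T\lambda^{k0}|\,\|d^{k1}\|^\nu},\qquad
(d^k,\lambda^k)=(1-\rho_k)(d^{k1},\lambda^{k1})+\rho_k(d^{k2},\lambda^{k2}).
$$

Let the correction $\hat d^k$ minimize $d^TH_kd$ subject to

$$
g_i(x^k+d^k)+\nabla g_i(x^k)^Td=-\psi_k,\qquad i\in I_k=\{i\mid g_i(x^k)\ge-\lambda_i^k\}. \tag{4}
$$

Here $\psi_k$ is the maximum of $\|d^k\|^\tau$ and a second term whose form plays no role below. If (4) has no solution or $\|\hat d^k\|>\|d^k\|$, set $\hat d^k=0$.

*Step 2. Line search.* Obtain $t_k$ by the line search from $x^k$ along $(d^k,\hat d^k)$. Set $x^{k+1}=z^k:=x^k+t_kd^k+t_k^2\hat d^k$.

*Step 3. Update.* Choose a symmetric positive definite $H_{k+1}$ and set

$$
\bar\lambda^{k+1}=\min\{\lambda^{k0},\bar\mu e\},\qquad \mu^{k+1}=\min\{\max\{\lambda^{k0},\|d^k\|e\},\bar\mu e\}.
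$$

Increase $k$ and return to Step 1.

**Remark 2.2.** In [16] the method stops when $d^{k0}=0$ or $\Phi_0$ vanishes. On $E$ these tests amount to $\nabla f(x^k)=0$; see the proof of Lemma 3.1. We have written $\rho_k$ and $r^{k2}$ in the form required by the descent estimate [16, Lemma 3.4]. The letter $\eta$ is used in [16] for both $-\gamma_i^k$ and $-\sqrt{2\gamma_i^k}$. We need only $\eta_i^k\le-\gamma_i^k$, so our results hold for either choice.

To define the safeguard, let $A(x)$ be the $(n+1)\times(m+1)$ matrix with columns

$$
a_0(x)=\begin{bmatrix}\nabla f(x)\\0\end{bmatrix},\qquad a_i(x)=\begin{bmatrix}\nabla g_i(x)\\ g_i(x)\end{bmatrix},\quad i=1,\dots,m.
$$

Let $\Delta$ be the unit simplex of $\mathbb R^{m+1}$, with vertices $e_0,\dots,e_m$. For $x\in D$ and $y\in\Delta$, all terms $y_ig_i(x)$ are nonpositive, so (1) is equivalent to $A(x)y=0$.

**Algorithm 2.3** (the safeguarded method). Choose $y^0\in\Delta$ and run Algorithm 2.1 with the following step inserted before Step 3.

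*Step 2′. Safeguard.* Set $y^{k+1}=y^k$. If $t_k=1$, go to Step 3. Otherwise let $p^k=A(x^k)y^k$, and choose $j\in\{0,\dots,m\}$ minimizing $a_j(x^k)^Tp^k$.

(a) If $a_j(x^k)^Tp^k\ge\frac12\|p^k\|^2$, write $p^k=(-h^k,\pi_k)\in\mathbb R^n\times\mathbb R$. Obtain $\tilde t_k$ by the line search from $x^k$ along $(h^k,0)$. If $f(x^k+\tilde t_kh^k)<f(z^k)$, reset $x^{k+1}=x^k+\tilde t_kh^k$.

(b) Otherwise, reset

$$
y^{k+1}=(1-\chi_k)y^k+\chi_ke_j,\qquad\text{where}\quad \chi_k=\frac{\|p^k\|^2}{2R_k^2},\quad R_k=\max_{0\le i\le m}\|a_i(x^k)\|.
$$

**Remark 2.4.** Step 2′ solves no linear system and no subproblem. It costs $O(mn)$ arithmetic operations and at most one line search. It does nothing when the unit step is accepted.

## 3. Implementation of the algorithms

The standing assumptions are those of [16].

**(A1)** $E\ne\emptyset$, and $\{x\in D\mid f(x)\le f(x^0)\}$ is compact.

**(A2)** The matrices $H_k$ are positive definite, and $\sup_k\|H_k\|<\infty$.

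Two lemmas are needed. The first eliminates $\lambda$ from (2). Put

$$
w_i^k=\xi_i^k/|\eta_i^k|,\qquad W_k=\operatorname{diag}(w^k),\qquad M_k=H_k+c_kI+\nabla G(x^k)W_k\nabla G(x^k)^T.
$$

**Lemma 3.1.** *Suppose that $x^k\in E$, $\nabla f(x^k)\neq0$, $\mu^k>0$ and $H_k$ is positive definite. Then $\epsilon_k>0$, $0<w_i^k\le1/\gamma_i^k$, and (2) has the unique solution*

$$
d=M_k^{-1}\big(\nabla G(x^k)W_kr-\nabla f(x^k)\big),\qquad \lambda=W_k\big(\nabla G(x^k)^Td-r\big). \tag{5}
$$

*The pair $(d^k,\lambda^k)$ corresponds to $r=r^{k1}-\sigma_ke$, where $\sigma_k=\rho_k\|d^{k1}\|^\nu>0$. Moreover,*

$$
\nabla f(x^k)^Td^k\le-\theta\,\nabla f(x^k)^TM_k^{-1}\nabla f(x^k)<0. \tag{6}
$$

**Proof.** Since $x^k\in E$, the equation $\Phi_0(x^k,\lambda)=0$ would force $\lambda=0$ and then $\nabla f(x^k)=0$. Thus $\epsilon_k>0$. Also $\xi_i^k,\gamma_i^k\in(0,1)$ and $\eta_i^k\le-\gamma_i^k$. This gives the bounds on $w_i^k$ and shows that $M_k$ is positive definite.

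The second block row of (2) is the formula for $\lambda$ in (5). Inserting it into the first row gives the formula for $d$. The statement about $(d^k,\lambda^k)$ follows because (5) is affine in $r$.

Write $\nabla f=\nabla f(x^k)$. From $d^{k0}=-M_k^{-1}\nabla f$ and $\lambda^{k0}=W_k\nabla G(x^k)^Td^{k0}$, we see that the solution (5) satisfies

$$
\nabla f^Td=\nabla f^Td^{k0}-(\lambda^{k0})^Tr .
$$

As $(\lambda^{k0})^Tr^{k1}\ge0$, we get $\nabla f^Td^{k1}\le\nabla f^Td^{k0}<0$, and hence $\sigma_k>0$. The definition of $\rho_k$ gives $\sigma_k|e^T\lambda^{k0}|\le(\theta-1)\nabla f^Td^{k1}$. Therefore

$$
\nabla f^Td^k=\nabla f^Td^{k1}+\sigma_ke^T\lambda^{k0}\le\theta\nabla f^Td^{k1}\le\theta\nabla f^Td^{k0},
$$

which is (6). $\square$

**Lemma 3.2.** *Let $x^j\in E$ converge to $x^*$, and let $\{u^j\}$ and $\{v^j\}$ be bounded. Suppose that*

$$
\limsup_j\nabla F(x^j)^Tu^j<0\qquad\text{for }F=f\text{ and for }F=g_i,\ i\in I(x^*).
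$$

*Then, for large $j$, the line search from $x^j$ along $(u^j,v^j)$ terminates, with step sizes bounded away from zero.*

**Proof.** Choose $\delta>0$ so that these directional derivatives are at most $-\delta$ for large $j$. The gradients are uniformly continuous on compact sets. By the mean value theorem,

$$
F(x^j+tu^j+t^2v^j)=F(x^j)+t\nabla F(x^j)^Tu^j+o(t)
$$

uniformly in $j$. Choose $\bar t\in(0,1]$ so that the remainders are at most $(1-\alpha)\delta t$ for $0<t\le\bar t$. For such $t$ and large $j$, the conditions in (3) hold for $f$ and for $g_i$, $i\in I(x^*)$. By continuity they also hold for the other constraints, after decreasing $\bar t$. The accepted step is therefore at least $\beta\bar t$. $\square$

Applied to constant sequences, Lemma 3.2 shows that a line search from a point of $E$ terminates whenever $\nabla f(x)^Tu<0$. By (6), this covers Step 2. Since $d^k\ne0$, we also have $\mu^{k+1}>0$.

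In Step 2′ we have $p^k\ne0$, because a point of $E$ with $\nabla f\neq0$ is not a Fritz John point. In case (a), $\nabla f(x^k)^Th^k=-a_0(x^k)^Tp^k<0$, so the extra line search terminates. In case (b), $\|p^k\|\le R_k$ gives $\chi_k\le\frac12$, so $y^{k+1}\in\Delta$.

By induction, both algorithms are well defined, their iterates lie in $E$, and $f(x^{k+1})\le f(z^k)<f(x^k)$.

## 4. Global convergence

In this section (A1) and (A2) hold. If either algorithm stops, it stops at a KKT point with multiplier zero. We therefore assume that $\{x^k\}$ is infinite. By (A1) it is bounded, and $f(x^k)\downarrow f(x^*)$ for every limit point $x^*$.

The next two lemmas apply to both algorithms.

**Lemma 4.1.** *If $x^*\in D$ is not a KKT point, then there are a closed ball $U$ centred at $x^*$ and constants $C,\delta>0$ such that*

$$
\|d^k\|\le C,\qquad\nabla f(x^k)^Td^k\le-\delta\qquad\text{whenever }x^k\in U. \tag{7}
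$$

**Proof.** We have $\nabla f(x^*)\ne0$, and $\Phi_0(x^*,\cdot)$ has no zero on the compact set $[-1,\bar\mu]^m$. If some $\lambda_i<-1$, then $\phi_0(-g_i(x),\lambda_i)\ge-\lambda_i>1$ for every $x$. So, for a small ball $U$, both $\|\nabla f(x)\|$ and $\|\Phi_0(x,\lambda)\|$ are bounded away from zero for $x\in U$ and $\lambda\le\bar\mu e$.

Consider the indices $k$ with $x^k\in U$. For these, $\epsilon_k\ge\epsilon$ for some fixed $\epsilon>0$. Hence

$$
c_k\ge\bar c\min\{1,\epsilon\},\qquad\gamma_i^k\ge1-\frac{\bar\mu}{\sqrt{\bar\mu^2+2\epsilon^2}}>0.
$$

It follows that $W_k$, $M_k$ and $M_k^{-1}$ are bounded. By (5), the quantities $d^{k0}$, $\lambda^{k0}$, $r^{k1}$, $d^{k1}$, $\sigma_k$ and $d^k$ are bounded in turn. The second inequality in (7) follows from (6). $\square$

**Lemma 4.2.** *Let $x^*$ be a limit point of $\{x^k\}$ that is not a KKT point. Suppose that $x^{k+1}=z^k$ for all large $k$ for which $x^k$ lies in some fixed neighbourhood of $x^*$. Then $x^k\to x^*$ and $\sum_kt_k<\infty$.*

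**Proof.** Shrink the ball $U$ of Lemma 4.1 so that it lies in this neighbourhood. For large $k$ with $x^k\in U$, (3) and (7) give

$$
\|x^{k+1}-x^k\|\le2Ct_k,\qquad f(x^k)-f(x^{k+1})\ge\alpha\delta t_k.
$$

For these $k$, the quantity

$$
P_k=\|x^k-x^*\|+\frac{2C+1}{\alpha\delta}\big(f(x^k)-f(x^*)\big)
$$

therefore satisfies $P_{k+1}\le P_k-t_k$.

For every $k$ we have $P_k\ge\|x^k-x^*\|$, and $\liminf P_k=0$. Choose a large $k_0$ for which $P_{k_0}$ is less than the radius of $U$. By induction, $x^k\in U$ and $P_{k+1}\le P_k-t_k$ for all $k\ge k_0$. Thus $P_k\to0$ and $\sum_{k\ge k_0}t_k\le P_{k_0}$. $\square$

We can now describe the behaviour of the original method.

**Theorem 4.3.** *Assume (A1) and (A2), and let Algorithm 2.1 generate an infinite sequence. Then exactly one of the following holds:*

1. *every limit point of $\{x^k\}$ is a KKT point;*
2. *$\sum_kt_k<\infty$, and $\{x^k\}$ converges to a non-KKT point $x^*$ with $I(x^*)\ne\emptyset$.*

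*In particular, the first alternative holds if $\sum_kt_k=\infty$.*

**Proof.** Suppose that a limit point $x^*$ is not a KKT point. By Lemma 4.2, $x^k\to x^*$ and $\sum t_k<\infty$. If $I(x^*)$ were empty, (7) and Lemma 3.2 would bound $t_k$ away from zero, a contradiction. $\square$

For the safeguarded method no condition on the step sizes is needed.

**Theorem 4.4.** *Assume (A1) and (A2), and let Algorithm 2.3 generate an infinite sequence. Then every limit point of $\{x^k\}$ is a Fritz John point.*

**Proof.** Suppose that a limit point $x^*$ is not a Fritz John point. Then it is not a KKT point either. Since $\Delta$ is compact, there is $\omega>0$ such that $\|A(x)y\|\ge\omega$ for all $y\in\Delta$ and all $x$ near $x^*$.

Assume first that case (a) occurs along a subsequence converging to $x^*$. Along it, $p^k$ is bounded, and $a_i(x^k)^Tp^k\ge\omega^2/2$ for all $i$ and all large $k$. Hence

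$$
\nabla f(x^k)^Th^k\le-\frac{\omega^2}2,\qquad
\nabla g_i(x^k)^Th^k\le-\frac{\omega^2}2+g_i(x^k)\pi_k .
$$

For $i\in I(x^*)$ the last term tends to zero. By Lemma 3.2, $\tilde t_k$ is bounded away from zero along the subsequence. But

$$
f(x^k)-f(x^{k+1})\ge\alpha\tilde t_k\omega^2/2,
$$

which contradicts the convergence of $f(x^k)$.

Consequently, there is a neighbourhood of $x^*$ in which case (a) occurs only finitely often. Lemma 4.2 now gives $x^k\to x^*$ and $t_k\to0$. So case (b) occurs for all large $k$. In that case $a_j(x^k)^Tp^k<\frac12\|p^k\|^2$, and

$$
\begin{aligned}
\|A(x^k)y^{k+1}\|^2&=\|(1-\chi_k)p^k+\chi_ka_j(x^k)\|^2\\
&\le(1-\chi_k)\|p^k\|^2+\chi_k^2R_k^2
=\|p^k\|^2-\frac{\|p^k\|^4}{4R_k^2}.
\end{aligned}
$$

Let $R=\sup_kR_k<\infty$. Since $A(x^{k+1})-A(x^k)\to0$, we obtain

$$
\|A(x^{k+1})y^{k+1}\|^2\le\|A(x^k)y^k\|^2-\frac{\omega^4}{4R^2}+o(1).
$$

This is impossible for a nonnegative sequence. $\square$

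**Corollary 4.5.** *In the setting of Theorem 4.4, every limit point at which MFCQ holds is a KKT point. If all $g_i$ are convex, then every limit point is a KKT point.*

**Proof.** Let $y$ satisfy (1) at $x^*$, and let $h$ be as in MFCQ. If $y_0=0$, then $0=\sum_{i\in I(x^*)}y_i\nabla g_i(x^*)^Th<0$. Hence $y_0>0$.

If the $g_i$ are convex, MFCQ holds with $h=x^0-x^*$, because $\nabla g_i(x^*)^Th\le g_i(x^0)<0$ for $i\in I(x^*)$. $\square$

## 5. Counterexamples

Both examples use the damped BFGS update prescribed in [16, Section 6], so (A2) has to be verified. Put

$$
s=x^{k+1}-x^k,\qquad\hat q=\nabla_xL(x^{k+1},\lambda^{k0})-\nabla_xL(x^k,\lambda^{k0}).
$$

If $s^T\hat q\ge0.2\,s^TH_ks$, let $q=\hat q$. Otherwise let $q$ be the convex combination of $\hat q$ and $H_ks$ for which $s^Tq=0.2\,s^TH_ks$. The update is

$$
H_{k+1}=H_k-\frac{H_kss^TH_k}{s^TH_ks}+\frac{qq^T}{s^Tq}.
$$

**Example 5.1** (no KKT point exists). Consider

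$$
\min x\quad\text{s.t.}\quad-x^3\le0,
$$

with any $x^0>0$. Here $E=(0,\infty)$ and the level set is $[0,x^0]$, so (A1) holds. Since $f'=1$, the algorithm never stops.

By (5), $d^{k0}<0$ and $\lambda^{k0}=-3w^k(x^k)^2d^{k0}>0$. Hence $\hat q/s=-3\lambda^{k0}(x^{k+1}+x^k)<0$, and $H_{k+1}=q/s=0.2H_k$. Thus (A2) holds.

The iterates decrease to a limit in $[0,x^0]$. However, the equations $1-3\lambda x^2=0$ and $\lambda x^3=0$ have no common solution, so the problem has no KKT point. This disproves the Claim. The same reasoning applies to Algorithm 2.3, so the constraint qualification cannot be omitted from Corollary 4.5.

The next example shows that adding a constraint qualification does not rescue Algorithm 2.1.

**Example 5.2** (jamming on a convex quadratic program). Fix any admissible parameters; here $\bar\mu=+\infty$ is also allowed. Choose $\ell\ge10/\theta$, put $b=\ell+3$, and consider

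$$
\min\ \tfrac12(x_1-\ell b)^2+\tfrac12x_2^2\quad\text{s.t.}\quad x_1\le0.
$$

The only KKT point is the origin, with multiplier $\ell b>0$. Start Algorithm 2.1 from $x^0=(-1,b)$, $H_0=I$ and $0<\mu^0\le\min\{1,\bar\mu\}$.

*The iterates converge to a point with $x_2\ge b-1$, which is not a KKT point.*

**Proof.** Since $\hat q=s$, we have $H_k=I$ for all $k$. We prove by induction that

$$
-1\le x_1^k<0,\qquad x_2^k\le b,\qquad x_1^k+x_2^k\ge b-1,\qquad\mu^k\le(b-1)^2. \tag{8}
$$

This is true for $k=0$. Assume it for some $k$. Then $x_2^k>b-1$, so the algorithm does not stop.

The second component of $\nabla_xL$ is $x_2$. Hence $\epsilon_k\ge(b-1)^2\ge\mu^k$. It follows that $\gamma^k\ge1-1/\sqrt3>1/3$, and so $w:=w^k<3$. Put

$$
\kappa=1+c_k\in(1,2),\qquad u=\ell b-x_1^k\in(\ell b,\ell b+1].
$$

Then $M_k=\operatorname{diag}(\kappa+w,\kappa)$ and $\nabla f(x^k)=(-u,x_2^k)$. Formula (5) gives $\lambda^{k0}=wu/(\kappa+w)\in(0,u)$. Thus $r^{k1}=0$, and

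$$
d_1^k=\frac{u-w\sigma_k}{\kappa+w}\le u,\qquad d_2^k=-\frac{x_2^k}{\kappa}\in[-b,0).
$$

Inequality (6) now reads

$$
u\,d_1^k\ge\frac{\theta u^2}{\kappa+w}-\frac{(1-\theta)(x_2^k)^2}{\kappa}.
$$

Therefore

$$
d_1^k\ge\frac{\theta u}{5}-\frac{b^2}{u}\ge2b-\frac b\ell\ge b. \tag{9}
$$

Next we show that $\hat d^k=0$. This is clear if $I_k=\emptyset$. Otherwise every solution $d$ of (4) satisfies

$$
-d_1=\psi_k+x_1^k+d_1^k>\|d^k\|^\tau\ge\|d^k\|,
$$

so the correction is reset to zero.

Hence $x^{k+1}=x^k+t_kd^k$, with $d_1^k>0$, $d_2^k<0$ and $d_1^k+d_2^k\ge0$. The line search keeps $x_1^{k+1}<0$. This proves the first three conditions of (8) for $k+1$. Finally,

$$
\mu^{k+1}\le\max\{\lambda^{k0},\|d^k\|\}\le u+b\le\ell b+1+b=(b-1)^2 .
$$

The induction is complete. Both coordinates of $x^k$ are monotone and bounded, and $x_2^k>b-1$ for all $k$. The assertion follows. $\square$

For instance, the choice $\ell=15$, $b=18$ works for all three parameter sets tested in [16].

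The example satisfies every assumption (A1)–(A7) of [16]. The level set is compact, and the single constraint gradient is nonzero. Strict complementarity and second-order sufficiency hold at the KKT point, and $H_k=\nabla_{xx}^2L=I$. The multipliers $\lambda^k=u-\kappa d_1^k$ are bounded, so $\{(x^k,\lambda^k)\}$ has accumulation points, none of which is a KKT pair. Hence [16, Theorem 5.6] is false as well. By Corollary 4.5, Algorithm 2.3 converges to the solution of this problem for every finite $\bar\mu$.

**Remark 5.3.** For finite $\bar\mu$, the failure does not depend on the exponent in $\epsilon_k$. Any positive power of $\|\Phi_0\|$ is at least $1$ on the region (8). So $w^k\le\bar w$ for some $\bar w$ depending only on $\bar\mu$. Taking $\ell\ge2(2+\bar w)/\theta$ again yields $d_1^k\ge b$, and the rest of the proof is unchanged.

**Remark 5.4.** The false step in [16] is Lemma 4.4 of that paper. It asserts that a limit point is a KKT point if $\|\Phi_0\|$ and $\|d^k\|$ stay away from zero along the corresponding subsequence. In Example 5.2 these quantities are at least $b-1$ and $b$, respectively.

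That lemma is carried over without proof from [11], where the matrix is not smoothed. The difference can be seen in (5), which gives

$$
\nabla g_i(x^k)^Td=r_i+\lambda_i/w_i^k .
$$

Without smoothing, $1/w_i^k\to0$ when $g_i(x^k)\to0$ and $\mu_i^k$ stays away from zero. A negative $r_i$ can then turn the direction inward. With smoothing, $1/w_i^k$ stays away from zero near a non-KKT point, by the proof of Lemma 4.1. A positive $\lambda_i$ can then make the direction point out of $D$, as in (9). We make no claim about the algorithms of [10, 11].

## 6. Conclusions

The global convergence theorem of [16] is false under its own assumptions, and it remains false under the stronger assumptions used there for superlinear convergence. Under (A1) and (A2), the method can fail in only one way: it converges to a boundary point with summable step sizes.

A safeguard that needs no further linear system makes every limit point a Fritz John point. Such a point is a KKT point under MFCQ, and always when the constraints are convex. The proof uses neither linear independence of the active gradients nor uniform positive definiteness of $H_k$. We have not studied the rate of convergence or the numerical performance of the safeguarded method.
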